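# The Breakdown Scale of Robust Wavelet Thresholding

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust wavelet thresholding, as proposed by Schick and Krim, secures a bounded error by assuming a bounded signal. We determine at which scales this assumption can be dropped. The setting is a single scale with $M$ wavelets of $L$ samples each, at most $k$ well-separated nonzero coefficients of arbitrary size, and i.i.d. $\epsilon$-contaminated normal noise on the samples, $\epsilon<1/2$. Let $L$ and $N=M/k$ grow, with $L\le N^{1/8}$. A sharp transition occurs where a minimal relative entropy, the *breakdown exponent* of the wavelet, crosses $\log N$. Below it, every estimator can be forced to make $(1-o(1))k$ errors exceeding any prescribed tolerance. Above it, a description length threshold makes $o(k)$ errors exceeding a tolerance that depends neither on the signal nor on the contaminating distribution. The exponent is governed by the entropy of the wavelet's values and by their additive structure. The Haar wavelet needs of order $\log N$ samples. A piecewise polynomial wavelet with a curved piece and no constant piece needs only $\log N/[(1-\epsilon)(\log\log N+O(1))]$, and no wavelet does better.

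## 1 Introduction

In normal noise, a wavelet coefficient that is large enough cannot be mistaken for noise. This is the basis of the thresholding method of Donoho and Johnstone [1]. Outliers change the situation, since a cluster of them may imitate a wavelet of any amplitude.

Schick and Krim [2] derived a threshold for Huber's contaminated normal family [3] from a description length argument. They observed that its error is unbounded, and remedied this by assuming a known bound on the signal. When is that assumption needed? It clearly is if a wavelet covers one sample, and it should not be if the wavelet covers very many. We ask for the scale at which the change occurs, and whether the choice of wavelet matters.

Earlier work bears on this in several ways. Local medians make wavelet regression and segment detection robust [4, 5]. Permutation scans are asymptotically optimal in exponential families for segments much longer than $\log^3K$, where $K$ is the length of the record [6]. In normal noise, a known shape affects the detection rate only through its energy [7]. For a known discrete channel, a pattern can be located when a relative entropy exceeds the logarithm of the number of positions [8]. Closest to our question, Tang, Chen, Li and Yu [9] show that under time-varying contamination a step of any height needs at least a constant times $\log(1/\alpha)/\log\frac{1-\epsilon}{\epsilon}$ samples to be detected at false alarm level $\alpha$.

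We show that for identically distributed noise this logarithmic barrier depends on the shape. Outliers drawn from one distribution can imitate two values easily, but not $L$ different values in the right order. For sparse, separated coefficients at one scale, we locate the transition for a general wavelet, with both the amplitudes and the contaminating distribution unknown (Propositions 3 and 4). We then compute it for several families (Section 5). We do not use the entropy maximization of [2]: differential entropy is in fact unbounded on the contaminated family, since the contamination may be spread arbitrarily widely.

## 2 Problem Statement

We observe
$$x(t)=\sum_{m=1}^{M}C_m\psi_m(t)+n(t),\qquad t=1,\dots,K. \tag{1}$$
The noise samples are i.i.d. with an unknown distribution $F$ in
$$\mathcal P_\epsilon=\{(1-\epsilon)\Phi+\epsilon G\}.$$
Here $\Phi$ is the standard normal distribution, $G$ is arbitrary, and $\epsilon\in(0,1/2)$ is known. We write $Z$ for a standard normal variable.

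The wavelet $\psi_m$ takes the known values $w=(w_1,\dots,w_L)$ on a *window* of $L$ consecutive samples and vanishes elsewhere. Successive windows are shifted by $L/p$ samples, where $p$ is an integer dividing $L$, so that $K=(M+p-1)L/p$. The first and last $L/p$ samples of a window are its *end segments*. We assume that $w$ has at least $\beta L$ nonzero values in each end segment, where $\beta>0$. No normalization of $w$ is needed.

A signal is *admissible* if at most $k\ge1$ of its coefficients are nonzero and their indices are at least $2p-1$ apart. For nonoverlapping wavelets ($p=1$) the separation is automatic. The amplitudes are unrestricted. Given a tolerance $\tau>0$, we count the gross errors
$$\mathrm{Err}_\tau=\#\{m:|\hat C_m-C_m|>\tau\}.$$
The zero estimate makes at most $k$ of them. If $k$ is bounded, $E\,\mathrm{Err}_\tau=o(k)$ implies that all coefficients are within $\tau$ with probability tending to one.

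Put $N=M/k$. Limits are taken as $L,N\to\infty$ with $L\le N^{1/8}$ and with $\epsilon,p,\beta$ fixed. The transition will occur at $L=O(\log N)$, well inside this range. Logarithms are natural, and we set
$$b=\log(2L^2/\epsilon),\qquad \omega=\sqrt L\,\log^2L .$$
By Hoeffding's inequality, a sum $T$ of $L$ independent terms in $[-b,b]$ satisfies
$$P(|T-ET|>\omega/4)\le2e^{-\omega^2/(32Lb^2)}\to0. \tag{2}$$

## 3 The Breakdown Exponent

Measured in units of a very large coefficient, the normal part of the noise shrinks to an atom at zero. Let $\mathcal Q$ therefore be the set of nonnegative measures $q$ on $\mathbb R$ with $q\{0\}\ge1-\epsilon$ and total mass at most one. Write $q^s$ for the translate of $q$ by $s$, and let $D(P\|Q)=\int\log(dP/dQ)\,dP$, with $D=\infty$ unless $P\ll Q$. Define
$$J(q)=\sum_{i=1}^{L}D(q^{w_i}\|q),\qquad B=\inf_{q\in\mathcal Q}J(q). \tag{3}$$
We call $B$ the *breakdown exponent*. It is the expected code length saved by recognizing the wavelet in the least favorable noise, and it is unchanged when $w$ is multiplied by a nonzero constant.

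The functional $J$ is nonnegative and homogeneous of degree one. It is subadditive by the log-sum inequality, and it does not increase under convolution with a probability measure. Any missing mass can be supplied by a wide normal distribution at arbitrarily small cost. Hence (3) has the same value when restricted to probability measures.

**Proposition 1.** *For the Haar wavelet, with $L/2$ values $+1$ and $L/2$ values $-1$,*
$$B=(1-\epsilon)L\log\frac{2-\epsilon}{\epsilon}. \tag{4}$$

*Proof:* Let $\rho=\epsilon/(2-\epsilon)$ and $\kappa=-\log\rho$. The masses $q\{j\}=(1-\epsilon)\rho^{|j|}$, $j\in\mathbb Z$, sum to one, and they give $D(q^{\pm1}\|q)=(1-\epsilon)\kappa$.

For the lower bound, let $q\in\mathcal Q$ be a probability measure. Every bounded $g$ satisfies $D(P\|Q)\ge\int g\,dP-\int(e^g-1)\,dQ$. Let $g(x)=\kappa$ for $x>1/2$ and $g(x)=-\kappa$ otherwise. Using $g(x)$ when $w_i=1$ and $g(-x)$ when $w_i=-1$ gives $J(q)\ge\int v\,dq$, where
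$$v(x)=\tfrac L2\left[g(1+x)+g(1-x)-e^{g(x)}-e^{g(-x)}+2\right].$$
This function has $v(0)=L(\kappa+1-\rho)$, and its minimum is $-L(1-\rho)^2/(2\rho)$, attained for $|x|>1/2$. Since $\epsilon(1-\rho)/(2\rho)=1-\epsilon$,
$$\int v\,dq\ge(1-\epsilon)v(0)+\epsilon\min v=(1-\epsilon)L\kappa.\qquad\blacksquare$$

The least favorable outliers thus lie on a lattice matched to the signal, as Shamai and Verdú [10] found for binary signals in power-constrained noise.

For a general wavelet, the lattice is replaced by the repeated sums of its values. Zero values contribute nothing to $B$, so in the rest of this section we delete them and let $L$ count the others. Let $A$ be the set of values, and let $S,S'$ be independent draws from their empirical distribution $\mu$. With $H(\cdot)$ denoting Shannon entropy, put
$$H=H(S),\qquad \Delta=H(S+S')-H,\qquad \Delta'=\big(H(S+S')-\log|A|\big)_+ .$$
Then $0\le\Delta'\le\Delta\le H\le\log L$. The quantity $\Delta$ is the logarithm of the entropic doubling constant of additive combinatorics [11].

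**Proposition 2.** *For every $w$ without zero values,*
$$(1-\epsilon)\big[H+\log(1+\Delta')\big]-3\;\le\;\frac BL\;\le\;(1-\epsilon)\big[H+\log(1+\Delta)\big]+\log\frac2\epsilon+\epsilon. \tag{5}$$
*If no value occurs more than $r$ times, then*
$$B=(1-\epsilon)L\big[\log L+\log(1+\Delta)+O(1)\big], \tag{6}$$
*where the bound on the $O(1)$ term depends only on $\epsilon$ and $r$.*

*Proof:* Both bounds use the Kaimanovich–Vershik inequality [12]: for independent, finitely valued $X,Y,Y'$,
$$H(X+Y+Y')-H(X+Y)\le H(X+Y')-H(X). \tag{7}$$

For the upper bound, take $\eta=\epsilon/(1+\Delta)$ and
$$q=(1-\epsilon)\delta_0+\eta\sum_{j\ge1}2^{-j}\mu^{*j}\in\mathcal Q .$$
Pair each term of $q^s$ with the next term of $q$, discarding the first term of $q$. The log-sum inequality gives
$$D(q^s\|q)\le(1-\epsilon)\log\frac{2}{\eta\,\mu\{s\}}+\eta\sum_{j\ge1}2^{-j}\Big[\log2+D\big((\mu^{*j})^s\,\big\|\,\mu^{*(j+1)}\big)\Big].$$
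Averaged over $s\sim\mu$, the last divergence equals $H(\mu^{*(j+1)})-H(\mu^{*j})$, which is at most $\Delta$ by (7). Hence
$$J(q)/L\le(1-\epsilon)[H+\log(2/\eta)]+\eta(\log2+\Delta),$$
and the upper bound follows.

For the lower bound, let $q\in\mathcal Q$ be a probability measure with $J(q)<\infty$. Write $D(q^s\|q)=\int(f\log f-f+1)\,dq$ with $f=dq^s/dq$. The integrand is nonnegative, so we may retain only the points $x+s$ with $x\in\{0\}\cup A$. This gives
$$\frac{J(q)}L\ge\sum_{x\in\{0\}\cup A}q\{x\}\,E\log\frac{q\{x\}}{q\{x+S\}}-1. \tag{8}$$
Now let $\eta=q(A)$, which is positive because $J(q)<\infty$. Let $X$ be independent of $S$, with distribution $q$ conditioned on $A$, and set $\Gamma=H(X+S)-H(X)\ge0$.

We have $q\{S\}<1-\epsilon\le q\{0\}$. By Gibbs' inequality, the term $x=0$ in (8) is therefore at least $(1-\epsilon)[\log(1-\epsilon)+H+\log(1/\eta)]$. By the same inequality, the other terms total at least $\eta(\log\eta+\Gamma)$. Moreover, (7) gives
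$$H(S+S')\le H(X+S+S')\le H(X)+2\Gamma\le\log|A|+2\Gamma,$$
so $\Gamma\ge\Delta'/2$. Using $y\log y\ge-1/e$ twice, we obtain
$$J(q)/L\ge(1-\epsilon)[H+\log(1/\eta)]+\eta\Delta'/2-2 .$$
The lower bound follows from $\log(1/\eta)\ge\log y+1-\eta y$ with $y=(1+\Delta')/2$.

Finally, multiplicities of at most $r$ imply $H\ge\log L-\log r$ and $\Delta'\ge\Delta-\log r$. This proves (6). $\blacksquare$

The two terms in (5) have a simple meaning. Imitating one uncontaminated sample of the wavelet costs the noise $H$ nats. In addition, the outliers cannot take the values $w_i$ too often. On top of a real wavelet they would produce the sums $w_i+w_j$, and these give the wavelet away unless they are few.

## 4 Unconstrained Minimax Thresholding

Specifying the position of a nonzero coefficient costs about $\log N$ nats. We now show that bounded error is attainable when $B$ exceeds this cost, and unattainable when $B$ falls short of it. A smoothing step first makes the likelihood ratios bounded.

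**Lemma 1.** *There is a probability measure $u$ such that, for every finite measure $q$ and every $i$,*
$$\left|\log\frac{d(q*u)^{w_i}}{d(q*u)}\right|\le b. \tag{9}$$
*If $q\in\mathcal Q$, then $q^\circ=[(1-\frac1L)q+\frac1L\delta_0]*u$ belongs to $\mathcal Q$, and*
$$B\le J(q^\circ)\le J(q*u)+b\le J(q)+b. \tag{10}$$

*Proof:* Let $\nu$ be the empirical distribution of the $2L$ numbers $\pm w_i$. Let $\eta=\epsilon/L$ and $u=(1-\eta)\sum_{j\ge0}\eta^j\nu^{*j}$. Then $u\ge\eta\,u*\nu\ge e^{-b}u^{\pm w_i}$. These inequalities survive convolution and translation, which gives (9).

Next, $q^\circ\{0\}\ge(1-\epsilon+\eta)(1-\eta)\ge1-\epsilon$, so $q^\circ\in\mathcal Q$. Since $J(u)\le Lb$ by (9), the properties of $J$ stated after (3) give (10). $\blacksquare$

**Proposition 3.** *In the setting of Section 2, suppose that $B\le\log N-\omega$. For any estimators and any tolerances $\tau$, however large, there are $F\in\mathcal P_\epsilon$ and admissible signals for which $\mathrm{Err}_\tau\ge(1-o(1))k$ with probability tending to one. This holds even if the estimator knows $F$.*

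*Proof:* Choose a probability measure $q\in\mathcal Q$ with $J(q)\le B+1$. Let $n(t)=Z(t)+3\tau Y(t)$, where the $Z(t)\sim\Phi$ and $Y(t)\sim q^\circ$ are all independent. This noise distribution is in $\mathcal P_\epsilon$. Reveal the $Z(t)$ to the estimator, which may then subtract them.

From indices spaced $2p-1$ apart, form $k$ groups of $N'=\lfloor N/(2p-1)\rfloor$ indices each. Independently in each group, give one uniformly chosen coefficient the value $3\tau$. Set all other coefficients to zero.

Fix a group. Let $P_j$ be the law of the data when its index $j$ is chosen, and $P_0$ the law when the group contains no signal. The log likelihood ratio $\ell_j=\log(dP_j/dP_0)$ is a sum of $L$ independent terms in $[-b,b]$. Its mean under $P_j$ is $J(q^\circ)\le\log N-\omega+b+1$. By (2), $P_j(\ell_j>\log N-\omega/2)\to0$.

Let $E_j$ be the event that $j$ is the only index of the group with $\hat C_j>3\tau/2$. These events are disjoint. Under $P_j$, the group contains a gross error unless $E_j$ occurs. The probability that the group is free of gross errors is therefore at most
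$$\frac1{N'}\sum_jP_j(E_j)\le o(1)+\frac{Ne^{-\omega/2}}{N'}\sum_jP_0(E_j)=o(1).$$
By Markov's inequality, with probability tending to one all but $o(k)$ groups contain a gross error. This holds on average over the random signal, hence for some fixed signal. $\blacksquare$

For the opposite direction we need scores that work against all contaminations at once. They come from the dual of (3). Let $C_0$ denote the continuous functions on $\mathbb R$ that vanish at infinity.

**Lemma 2.** *There are $g_1,\dots,g_L\in C_0$ with $|g_i|\le b$ such that the function $v(x)=\sum_i[g_i(x+w_i)-e^{g_i(x)}+1]$ satisfies*
$$(1-\epsilon)v(0)+\epsilon\inf v\ge B-b-1. \tag{11}$$

*Proof:* For $f=(f_1,\dots,f_L)$ with $f_i\in C_0$ and $|f_i|\le b$, and for $q\in\mathcal Q$, let
$$V(f,q)=\sum_i\int\big[f_i(x+w_i)-e^{f_i(x)}+1\big]\,(q*u)(dx).$$
The set $\mathcal Q$ is convex and weak-\* compact in the dual of $C_0$. The function $V$ is concave in $f$. It is affine and continuous in $q$, because convolution with $u$ preserves $C_0$. Under these conditions Fan's minimax theorem [13] gives $\sup_f\min_qV=\min_q\sup_fV$.

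For fixed $q$, the log ratios in (9) are almost everywhere limits of functions in $C_0$ bounded by $b$. Dominated convergence and (10) give $\sup_fV(f,q)\ge J(q*u)\ge B-b$. Hence a single $f$ has $V(f,q)\ge B-b-1$ for all $q\in\mathcal Q$.

Set $g_i(x)=\int f_i(x+y)\,u(dy)$. Jensen's inequality gives $\int v\,dq\ge V(f,q)$. Taking $q=(1-\epsilon)\delta_0+\epsilon\delta_x$ for each $x$ proves (11). $\blacksquare$

We can now describe the threshold. Fix $\theta\in(1/2,1-\epsilon)$ and a constant $a$ with $(1-\epsilon)P(|Z|\le a)>\theta$. Write $x_1,\dots,x_L$ for the samples in window $m$. The preliminary estimate $c_m$ is the lower median of the ratios $x_i/w_i$ with $w_i\ne0$; in particular, it is one of these ratios. With $\chi=\sum_i(e^{g_i}-1)$, define for $c\ne0$
$$T_m(c)=\sum_{i=1}^Lg_i(x_i/c),\qquad \hat\Lambda(c)=\frac1K\sum_{t=1}^K\chi\big(x(t)/c\big).$$
Set $\hat C_m=c_m$ if both of the following hold, and $\hat C_m=0$ otherwise.

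- **(T1)** In each end segment, more than half of the samples with $w_i\ne0$ have $|x_i|>a$.
- **(T2)** $c_m\ne0$ and $T_m(c_m)-\hat\Lambda(c_m)>\log N+\omega/2$.

Test (T1) rejects windows that merely overlap a true wavelet. Test (T2) compares description lengths. Put $\Lambda_i(c)=Ee^{g_i(n/c)}-1$ and $\Lambda=\sum_i\Lambda_i$. Coding each sample with $F$ tilted by $e^{g_i(\cdot/c)}$, in place of $F$, saves at least $T_m(c)-\Lambda(c)$ nats. The statistic $\hat\Lambda$ estimates the unknown $\Lambda$ from the whole record.

**Proposition 4.** *In the setting of Section 2, suppose that $B\ge\log N+\omega$. There is a finite $\tau$, depending only on $w$, $\epsilon$ and $a$, for which this rule has $E\,\mathrm{Err}_\tau=o(k)$, uniformly over all admissible signals and all $F\in\mathcal P_\epsilon$.*

*Proof:* Call a window *active* if its coefficient is nonzero, *silent* if it meets no active window, and *adjacent* otherwise. Consider the indices with $w_i\ne0$ in the whole window and in each end segment. Call the window *regular* if, in each of these three sets, more than a fraction $\theta$ of the noise samples have $|n|\le a$. Each set has at least $\beta L$ elements, so a window is regular with probability $1-o(1)$, uniformly in $F$.

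*Calibration.* The range of $\chi$ has length at most $R=Le^b\le2N^{3/8}/\epsilon$. Condition on window $m$, which fixes $c_m$. The samples in that window or in an active one form a fraction at most $2p/N$ of the record. They contribute at most $2pR/N\le1$ to $|\hat\Lambda(c_m)-\Lambda(c_m)|$ for large $N$. The other samples are i.i.d. with distribution $F$. Since $K\ge N$, Hoeffding's inequality gives
$$P\big(c_m\neq0,\ |\hat\Lambda(c_m)-\Lambda(c_m)|>2\big)\le2e^{-2K/R^2}=o(1/N). \tag{12}$$

*Silent windows.* Fix $j$ with $w_j\ne0$, condition on $x_j\ne0$, and put $c=x_j/w_j$. Since $g_j\le b$ and $\Lambda_j\ge-1$,
$$E\big[e^{T_m(c)}\mid x_j\big]\le e^b\prod_{i\ne j}\big(1+\Lambda_i(c)\big)\le e^{b+1+\Lambda(c)} .$$
Apply Markov's inequality, sum over the at most $L$ candidates for $c_m$, and use (12). The probability of (T2) is then at most $Le^{b+3-\omega/2}/N+o(1/N)=o(1/N)$. There are at most $M=kN$ silent windows, so they contribute $o(k)$ errors in expectation.

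*Adjacent windows.* There are at most $2pk$ of these. By the separation of the nonzero coefficients, each has an end segment of pure noise, and so fails (T1) if it is regular. They also contribute $o(k)$ errors.

*Active windows.* Let $\gamma$ be the least nonzero $|w_i|$. As $z\to1$, $g(zx)\to g(x)$ uniformly in $x$ for every $g\in C_0$. We may therefore choose $\tau>2a/\gamma$ so large that, whenever $|C|>\tau$ and $|c-C|\le a/\gamma$,
$$\sum_i\sup_x|g_i(x/c)-g_i(x/C)|\le1,\qquad \sup_x|\chi(x/c)-\chi(x/C)|\le1, \tag{13}$$
and also $Ev(Z/C)\ge v(0)-1$.

In a regular active window, more than half of the ratios lie within $a/\gamma$ of $C_m$, so $|c_m-C_m|\le a/\gamma$. If $|C_m|\le\tau$, neither keeping nor discarding $c_m$ causes a gross error.

Suppose that $|C_m|>\tau$. Regularity then implies (T1). Whatever $G$ may be, (11) gives
$$ET_m(C_m)-\Lambda(C_m)=Ev(n/C_m)\ge(1-\epsilon)(v(0)-1)+\epsilon\inf v\ge B-b-2 .$$
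By (2), (12) and (13), with probability $1-o(1)$ the window is regular and
$$T_m(c_m)-\hat\Lambda(c_m)\ge B-b-6-\omega/4>\log N+\omega/2 .$$
The estimate $c_m$ is then kept. Thus each of the at most $k$ active windows yields a gross error with probability $o(1)$. $\blacksquare$

By Proposition 3, knowing the noise distribution would not move the transition.

## 5 The Breakdown Scale

Propositions 3 and 4 place the transition at $B=\log N\pm\omega$, and $\omega=o(L)$. We now solve for the critical length $L_*$. Put
$$\lambda=\frac{\log N}{1-\epsilon}.$$
Each formula below describes an interval: Proposition 3 applies to lengths below it, and Proposition 4 to lengths above it. In Cases 3 and 4, $w$ consists of $L$ equally spaced samples of a fixed function $\psi$ over its support. The assumptions of Section 2 remain in force.

**Case 1: The Haar wavelet.** By (4),
$$L_*=\frac{\lambda}{\log\frac{2-\epsilon}{\epsilon}}+O\big(\sqrt\lambda\,\log^2\lambda\big).$$

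**Case 2: The ramp.** Let $w_i=(2i-L-1)/L$ with $L$ even. The values are distinct and have $2L-1$ pairwise sums, so $\Delta\le\log2$. By (6), the transition is at $L[\log L+O(1)]=\lambda$, that is,
$$L_*=\frac{\lambda}{\log\lambda-\log\log\lambda+O(1)} .$$

**Case 3: Curved wavelets.** Let $\psi$ consist of finitely many polynomial pieces, none constant and at least one of degree two or more. Then $w$ has boundedly many zeros and bounded multiplicities, so (6) applies once the zeros are deleted.

On some interval, $\psi$ is nonzero, strictly monotone, and strictly convex or concave. Up to sign and order, its $d\asymp L$ samples there form an increasing sequence with strictly increasing gaps. By a theorem of Konyagin and Garaev (see [14]), such a sequence has $O(d^{5/2})$ solutions of $s_1+s_2=s_3+s_4$.

Condition on whether each of $S$ and $S'$ is drawn from this interval. If both are, which has probability bounded away from zero, then $S$ has entropy $\log d$. The sum $S+S'$ then has collision probability $O(d^{-3/2})$, and hence entropy at least $\frac32\log d-O(1)$. In the other cases the entropy of the sum is at least that of $S$. The conditioning cannot raise $H(S+S')$ and lowers $H(S)$ by at most $\log2$. Therefore $\Delta\asymp\log L$.

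By (6), the transition is at $L[\log L+\log\log L+O(1)]=\lambda$, that is,
$$L_*=\frac{\lambda}{\log\lambda+O(1)}. \tag{14}$$
Every wavelet has $\Delta\le H\le\log L$. The upper bound in (5) thus shows that *no wavelet improves on* (14).

**Case 4: Wavelets with a strictly monotone stretch.** This includes every continuously differentiable wavelet of compact support. The stretch supplies $d\asymp L$ distinct values, so $H\asymp\log L$. By (5), $B\asymp L\log L$, and
$$L_*\asymp\frac{\log N}{\log\log N}.$$

The gain over Case 1 requires identically distributed noise. Suppose instead that $G$ may depend on time and on the signal. In the proof of Proposition 3, the $i$th rescaled sample of a candidate window can then be given the law $(1-\epsilon)\delta_0+\epsilon\delta_{w_i}$ when the window is silent, and $(1-\epsilon)\delta_{w_i}+\epsilon\delta_0$ when it is active. That proof applies with $B$ replaced by $L(1-2\epsilon)\log\frac{1-\epsilon}{\epsilon}$. Every shape then needs at least of order $\log N$ samples, in agreement with [9].

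The scores and the tolerance in Proposition 4 are not explicit. When the values of the wavelet are well separated, a consensus count in the spirit of [15] reaches the breakdown scale to first order with an explicit tolerance.

**Proposition 5.** *In the setting of Section 2, suppose that $\gamma\le|w_i|\le1$ for all $i$, and that no interval of length $\gamma$ contains more than $r$ of the $w_i$, with $r$ fixed. Replace (T2) by the requirement that $|c_m|\ge4a/\gamma^2$ and that at least $\theta L$ samples satisfy $|x_i-c_mw_i|\le2a/\gamma$. If $\theta L\log L\ge(1+\delta)\log N$ for a fixed $\delta>0$, then $E\,\mathrm{Err}_\tau=o(k)$ with $\tau=5a/\gamma^2$, uniformly as in Proposition 4.*

*Proof:* Adjacent windows are treated as before. In a regular active window, $|c_m-C_m|\le a/\gamma$, and every sample with $|n|\le a$ has a residual of at most $2a/\gamma$. The estimate is therefore kept if $|C_m|>\tau$. If $|C_m|\le\tau$, there is no gross error either way.

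In a silent window, condition on $x_j$, put $c=x_j/w_j$, and suppose that $|c|\ge4a/\gamma^2$. No point lies in more than $r$ of the intervals $[cw_i-2a/\gamma,\,cw_i+2a/\gamma]$, so their probabilities under $F$ sum to at most $r$. The probability that at least $d=\lceil\theta L\rceil-1$ of the other samples fall in their own intervals is thus at most $r^d/d!$. Summing over $j$, the window is kept with probability at most
$$Lr^d/d!=e^{-(1-o(1))\theta L\log L}=o(1/N).\qquad\blacksquare$$

Since $\theta$ may be taken arbitrarily close to $1-\epsilon$, this covers any length that exceeds $\lambda/\log\lambda$ by a fixed factor greater than one. For the ramp, $\gamma=1/L$, so near the breakdown scale the tolerance is $O(\log^2N)$ for signals and outliers of any size.

## 6 Conclusion

For sparse, separated coefficients at one scale, in i.i.d. contaminated normal noise with $\epsilon<1/2$, we found where a bound on the signal becomes necessary. It is where the breakdown exponent falls below $\log(M/k)$, to within $\sqrt L\log^2L$. We evaluated the exponent exactly for the Haar wavelet and to within $O(L)$ for wavelets with bounded multiplicities. Wavelets with many distinct values remain usable at scales finer than the Haar limit by a factor of order $\log\log(M/k)$.

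The results are asymptotic, and for growing $k$ they allow a vanishing fraction of gross errors. Overlapping nonzero wavelets and the interaction of several scales remain open.
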